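\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Ass}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Variances of quasi-arithmetic means]{A simple proof of the variance asymptotics for complex-valued quasi-arithmetic means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F25, 26E60, 62E20, 30C45}
\keywords{quasi-arithmetic mean; asymptotic variance; delta method; convex mapping}

\begin{abstract}
We give a simple proof of the theorem of Akaoka, Okamura and Otobe on the asymptotic variance of complex-valued quasi-arithmetic means of independent and identically distributed (i.i.d.) random variables.
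One identity reduces the theorem to a tail estimate.
This estimate follows from Chernoff's bound if the generator has a finite limit at infinity, and from Jensen's inequality otherwise.
The proof also closes a gap in the original argument, and it needs neither a continuous distribution nor a non-zero expectation.
\end{abstract}

\maketitle

\section{Introduction}

The arithmetic mean of a heavy-tailed sample need not converge, but a {\it quasi-arithmetic mean} $M_n^f = f^{-1}(\frac1n \sum_{j=1}^n f(X_j))$ with a suitable generator $f$ often does.
For the geometric and harmonic means of non-negative random variables, the variances were studied by Pakes \cite{Pakes}.
Akaoka, Okamura and Otobe \cite{AOO1} treated samples of both signs by taking $f$ to be a conformal map of the upper half-plane onto a convex set.
Their general result \cite[Theorem 3.2]{AOO2} identifies the limit of $n \Var(M_n^f)$ when $f(X_1) \in L^2$ and $(M_n^f)_n$ is eventually bounded in $L^{2+\varepsilon_0}$.
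This paper gives a new proof of that theorem.

Our first contribution is to shorten the reduction of the theorem to a tail estimate.
The argument in \cite{AOO2} expands the squares of the real and imaginary parts separately, computes the mean squared error, estimates the bias, and then bounds the variance from above and below.
We replace all of this with the single identity \eqref{eq:identity}, which linearizes $M_n^f$ in $L^2$.

Our second contribution is to prove the tail estimate.
The corresponding step in \cite{AOO2} requires moments of $f(X_1)$ that are not assumed, and we know of no other proof.
We use an alternative: either $f$ has a finite limit at infinity, or $|f^{-1}|$ has a convex majorant of the same order.
Each case then takes one paragraph.
For powers and logarithms, which are the generators used in the applications in \cite{AOO2}, the alternative is evident.
For a general generator it takes about a page of classical function theory.

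Section \ref{sec:bkgd} describes the gap and the earlier work.
Section \ref{sec:var} states the theorem and deduces it from the alternative, which is established in Section \ref{sec:gen}.

\section{Background}\label{sec:bkgd}

\subsection{Motivations}

Let $W_n := n^{-1/2}\sum_{j=1}^n (f(X_j) - E[f(X_1)])$.
The delta method gives the limit law of the normalized mean, so the issue is the contribution of rare samples to the variance.
In the proof of \cite[(3.8)]{AOO2}, H\"older's inequality reduces this issue to
\begin{equation}\label{eq:gap}
\lim_{n \to \infty} E\left[ |W_n|^q, \ |W_n| > \delta \sqrt n \right] = 0, \quad q > 2,
\end{equation}
and \eqref{eq:gap} is then inferred from the central limit theorem.
However, if $f(X_1) \notin L^q$, then the expectation in \eqref{eq:gap} is infinite for every $n$.
For example, let $f(z) = z$ and let $X_1$ have density $3x^{-4}$ on $[1,\infty)$.
The hypotheses of the theorem hold exactly for $0<\varepsilon_0 < 1$, so H\"older's inequality calls for $q \ge 2 + 4/\varepsilon_0 > 6$, whereas $X_1 \notin L^3$.

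Moreover, the two moment hypotheses and the smoothness of $f^{-1}$ near $E[f(X_1)]$ do not by themselves imply the conclusion; see Remark \ref{rem:hyp} (ii).
Any proof must therefore use a global property of $f$.
For us, this property is the alternative above.

\subsection{Related works}

Central limit theorems for real quasi-arithmetic means and their generalizations are due to de Carvalho \cite{Carvalho} and Barczy and Burai \cite{BB}.
Moments of functions of a sample mean are classically approximated under growth conditions on the function; see Cram\'er \cite[Section 27.7]{Cramer} and Oehlert \cite{Oehlert}.
No such condition is assumed here.

Several of our tools are borrowed.
Chernoff's bound was combined with a moment bound in \cite[proof of Proposition 3.2]{AOO1} for a M\"obius generator, for which $f(X_1)$ is bounded.
We use a one-sided version of that idea.
Our average over blocks is a cyclic version of a $U$-statistic, and its variance is bounded by counting overlaps, as in Hoeffding \cite{Hoeffding}.
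Section \ref{sec:gen} starts from the classical Schwarz--Christoffel representation of convex maps.
The growth of unbounded convex maps is a well-studied subject; see \cite{CHLM} for estimates in terms of the angle at infinity.
We prove the form that we need directly.

\section{Variance asymptotics}\label{sec:var}

Let $\mathbb H$ be the open upper half-plane and $\overline{\mathbb H}$ its closure in $\mathbb C$.
For a complex-valued random variable $Y$ and an event $A$, we write $\Var(Y) := E[|Y - E[Y]|^2]$, $\|Y\|_q := E[|Y|^q]^{1/q}$ and $E[Y, A] := E[Y \mathbf 1_A]$.
The generators are those of \cite[Assumption 3.1]{AOO2}.

\begin{Ass}\label{ass}
Let $D := \overline{\mathbb H} \setminus \{\alpha\}$, where $\operatorname{Im}(\alpha) \le 0$.
The function $f$ is holomorphic and injective on a simply connected domain $U \supset D$, and $K := f(D)$ is convex.
\end{Ass}

Thus $g := f^{-1}$ is holomorphic on the open set $f(U) \supset K$.
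Let $X_1, X_2, \dots$ be i.i.d.\ real-valued random variables with $P(X_1 = \alpha) = 0$.
This includes all continuous distributions.
We put
\[ Y_j := f(X_j), \quad \mu := E[Y_1], \quad Z_n := \frac1n \sum_{j=1}^n Y_j \in K, \quad M_n^f := g(Z_n) \in D. \]

\begin{Thm}\label{thm:main}
Suppose that Assumption \ref{ass} holds, that $f(X_1) \in L^2$, and that for some $\varepsilon_0 > 0$,
\begin{equation}\label{eq:moment}
\limsup_{n \to \infty} E\left[ |M_n^f|^{2+\varepsilon_0} \right] < +\infty.
\end{equation}
Then $\mu \in K$, and
\begin{equation}\label{eq:main}
\lim_{n \to \infty} n \Var(M_n^f) = \frac{\Var(f(X_1))}{|f'(f^{-1}(\mu))|^2}.
\end{equation}
\end{Thm}

This is \cite[Theorem 3.2]{AOO2} without the hypotheses that $X_1$ is continuous and $\mu \ne 0$.
The global property of the generator that we use is the following.

\begin{Prop}[alternative for generators]\label{prop:alt}
Under Assumption \ref{ass}, one of the following holds.\\
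(a) $f(z)$ tends to a finite limit $w_0$ as $z \to \infty$ in $D$.\\
(b) There are a convex function $\Phi : \mathbb C \to [0,\infty)$ and a constant $C$ such that
\[ |z| \le \Phi(f(z)) \le C(1+|z|), \quad z \in D. \]
\end{Prop}

For example, let $\beta \in \overline{\mathbb H}$.
The generator $(z+\beta)^p$ satisfies (a) if $p < 0$, and it satisfies (b) with $\Phi(w) = |w|^{1/p} + |\beta|$ if $0 < p \le 1$.
The generator $\log(z+\beta)$ satisfies (b) with $\Phi(w) = e^{\operatorname{Re}(w)} + |\beta|$.
We postpone the general case to Section \ref{sec:gen}.

Since $K$ need not be closed, we also record a standard separation argument.

\begin{Lem}\label{lem:sep}
Let $Y_1 \in L^1$.
For every $w \notin K$, there is a real affine function $\ell$ on $\mathbb C = \mathbb R^2$ such that $\ell(w) = 0$, $\ell(Y_1) \ge 0$ a.s., and $E[\ell(Y_1)] > 0$.
In particular, $\mu \in K$.
\end{Lem}

\begin{proof}
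By convexity, some non-constant affine function $\ell$ vanishes at $w$ and is non-negative on $K$.
If $E[\ell(Y_1)] = 0$, then $Y_1$ lies a.s.\ in $K \cap \{\ell = 0\}$.
This convex subset of a line omits $w$, so it lies in an open ray from $w$, and we replace $\ell$ with the coordinate along that ray.
Finally, $\ell(\mu) > 0$ shows that $\mu \ne w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\it Step 1: linearization.}
We show that \eqref{eq:main} follows from the tail estimate
\begin{equation}\label{eq:tail}
T(R) := \limsup_{n \to \infty} n E\left[ |M_n^f|^2, \ |M_n^f| > R \right] \to 0, \quad R \to \infty.
\end{equation}
Let $W_n := \sqrt n (Z_n - \mu)$.
By the central limit theorem, the non-negative variables $|W_n|^2$ converge in law, and they and their limit all have mean $\Var(Y_1)$.
Hence they are uniformly integrable \cite[Theorem 3.6]{Billingsley}.

Fix $R > |g(\mu)|$, and define $h$ on $K$ by $h(\mu) := 0$ and
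\[ h(w) := \frac{g(w) - g(\mu)}{w - \mu} \mathbf 1_{\{|g(w)| \le R\}} - g'(\mu), \quad w \ne \mu. \]
Then $h$ is continuous at $\mu$ and bounded on $K$, and
\begin{align}
\Delta_n &:= \sqrt n (M_n^f - g(\mu)) - g'(\mu) W_n \notag\\
&\phantom{:}= h(Z_n) W_n + \sqrt n (M_n^f - g(\mu)) \mathbf 1_{\{|M_n^f| > R\}}. \label{eq:identity}
\end{align}
Since $h(Z_n) \to 0$ a.s., uniform integrability gives $\|h(Z_n) W_n\|_2 \to 0$.
Thus $\limsup_n \|\Delta_n\|_2 \le 2\sqrt{T(R)}$, and \eqref{eq:tail} yields $\|\Delta_n\|_2 \to 0$.
This proves \eqref{eq:main}, because $g'(\mu) = 1/f'(g(\mu))$ and
\[ \left| \sqrt{n \Var(M_n^f)} - |g'(\mu)| \sqrt{\Var(Y_1)} \right| \le \|\Delta_n\|_2. \]

{\it Step 2: proof of \eqref{eq:tail} in case (a).}
We have $w_0 \notin K$, since otherwise $z = g(f(z))$ would tend to $g(w_0)$ as $z \to \infty$.
Take $\ell$ from Lemma \ref{lem:sep} with $w = w_0$, and define $a > 0$ by $E[e^{-\ell(Y_1)}] = e^{-2a}$.
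If $R$ is large, then $\ell(f(z)) \le a$ for all $z \in D$ with $|z| > R$.
Hence, by Chernoff's bound,
\[ P(|M_n^f| > R) \le P\Bigl( \sum_{j=1}^n \ell(Y_j) \le an \Bigr) \le e^{an} e^{-2an} = e^{-an}. \]
By H\"older's inequality and \eqref{eq:moment},
\[ T(R) \le \limsup_{n \to \infty} n \|M_n^f\|_{2+\varepsilon_0}^2 \, e^{-an\varepsilon_0/(2+\varepsilon_0)} = 0. \]

{\it Step 3: proof of \eqref{eq:tail} in case (b).}
Fix $k$ with $M_k^f \in L^2$, so that $\Phi(Z_k) \in L^2$.
For $L > 0$, the function $\Phi_L := \max\{\Phi - L, 0\}$ is convex.
For $n \ge k$ and $1 \le j \le n$, let $B_j$ be the average of $Y_j, \dots, Y_{j+k-1}$, with indices taken modulo $n$.
Since $Z_n$ is the average of $B_1, \dots, B_n$, Jensen's inequality gives
\[ |M_n^f| - L \le \Phi_L(Z_n) \le A_n := \frac1n \sum_{j=1}^n \Phi_L(B_j). \]
Each $B_j$ has the law of $Z_k$, so $b := E[A_n]$ does not depend on $n$.
If $|M_n^f| > R \ge 2(L+b)$, then $|M_n^f| \le 2(A_n - b)$.
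Each block of indices meets fewer than $2k$ blocks, and disjoint blocks are independent.
Therefore, for such $R$,
\[ n E\left[ |M_n^f|^2, \ |M_n^f| > R \right] \le 4n \Var(A_n) \le 8k E\left[ \Phi_L(Z_k)^2 \right]. \]
The right-hand side does not depend on $n$, and it tends to $0$ as $L \to \infty$ by dominated convergence.
\end{proof}

\begin{Rem}\label{rem:hyp}
(i) In case (b), we used \eqref{eq:moment} only to find one $k$ with $M_k^f \in L^2$.
Thus, if $f$ has no finite limit at infinity and $f(X_1) \in L^2$, then \eqref{eq:main} holds if and only if such a $k$ exists.\\
(ii) The analogue of the theorem fails for a function $g$ that is merely smooth near $\mu$.
Let $a_0 := 2$ and $a_k := a_{k-1}^{20}$.
Let $Y_1 = a_k$ with probability $a_k^{-3}$ for $k \ge 1$, and $Y_1 = 0$ otherwise.
Then $Y_1 \in L^2$ and $\mu < 1$, and
\[ g(w) := \sum_{k \ge 1} a_k^{3/5} \mathbf 1_{\{w \ge 2a_{k-1}\}}, \quad w \in \mathbb R, \]
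vanishes near $\mu$.
Markov's inequality for $\frac1n \sum_j Y_j \mathbf 1_{\{Y_j \ge a_k\}}$ gives $P(Z_n \ge 2a_{k-1}) \le a_k^{-2}$.
Hence $\sup_n \|g(Z_n)\|_3 \le \sum_k a_k^{-1/15} < +\infty$.
For $n = a_k/(2a_{k-1})$, one observation equal to $a_k$ forces $g(Z_n) \ge a_k^{3/5}$, and this has probability at least $n a_k^{-3}/2$.
Since $P(g(Z_n) \ne 0) \le 1/2$, along these $n$ we obtain
\[ n \Var(g(Z_n)) \ge \frac n2 E[g(Z_n)^2] \ge \frac{a_{k-1}^2}{16} \to +\infty. \]
\end{Rem}

\section{Generators at infinity}\label{sec:gen}

We use two textbook facts.
If $F$ maps the unit disc conformally onto a convex domain, then $1 + \zeta F''(\zeta)/F'(\zeta)$ has positive real part \cite[Theorem 2.11]{Duren}.
By Herglotz's theorem \cite[Section 1.9]{Duren}, it therefore equals $\int \frac{\xi + \zeta}{\xi - \zeta} \sigma(d\xi)$ for a probability measure $\sigma$ on the unit circle.
Integration gives
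\[ \log |F'(\zeta)| = \log |F'(0)| - 2\int \log|\xi - \zeta| \, \sigma(d\xi). \]

The set $f(\mathbb H)$ is the interior of $K$, so it is convex.
We can thus write $f(z) = F(\zeta)$ with $\zeta = (z-i)/(z+i)$.
For $\xi = (t-i)/(t+i)$, $t \in \mathbb R$, we have
\[ |\xi - \zeta| = \frac{2}{|z+i|} \frac{|z-t|}{|t+i|}, \qquad |1 - \zeta| = \frac{2}{|z+i|}, \qquad \left| \frac{d\zeta}{dz} \right| = \frac{2}{|z+i|^2}. \]
The factors $|z+i|$ cancel, and we obtain the Schwarz--Christoffel formula
\begin{equation}\label{eq:SC}
|f'(z)| = c \exp\left( -\int_{\mathbb R} \log \frac{|z-t|}{|t+i|} \, \nu(dt) \right), \quad z \in \mathbb H.
\end{equation}
Here $c > 0$, and $\nu$ is the image of $2\sigma|_{\{\xi \ne 1\}}$, so that $\nu(\mathbb R) \le 2$.

\begin{proof}[Proof of Proposition \ref{prop:alt}]
By continuity, it suffices to consider $z \in \mathbb H$.
We compare $|f'(z)|$ with $\rho(|z|)$, where
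\[ \rho(r) := c \exp\left( -\int \log \frac{r+|t|}{|t+i|} \, \nu(dt) \right), \quad r \ge 1. \]
This function satisfies
\begin{equation}\label{eq:index}
-\frac{r\rho'(r)}{\rho(r)} = \int \frac{r}{r+|t|} \, \nu(dt) \uparrow \nu(\mathbb R), \quad r \to \infty.
\end{equation}
For $z = re^{i\theta}$ with $r \ge 1$, \eqref{eq:SC} gives
\begin{equation}\label{eq:ratio}
\frac{|f'(z)|}{\rho(r)} = \exp\left( \int \log \frac{r+|t|}{|z-t|} \, \nu(dt) \right) \ge 1.
\end{equation}
The fraction inside the integral is at most $3$ if $|t| \le r/2$.
It is always at most $2/\sin\theta$, because $|z-t| \ge \max\{r, |t|\} \sin\theta$.
Choose $r_0 \ge 1$ with $\nu(\{|t| > r_0/2\}) \le 1/2$.
Then, for $r \ge r_0$ and a constant $C_1$,
\begin{equation}\label{eq:arc}
|f'(z)| \le 9\rho(r) \sqrt{2/\sin\theta} \quad \text{and} \quad |f(z) - f(ir)| \le C_1 r\rho(r),
\end{equation}
where the second bound follows by integrating the first along the circle $|z| = r$.

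{\it Case 1: $\nu(\mathbb R) > 1$.}
By \eqref{eq:index}, $\rho(r) = O(r^{-1-\eta})$ for some $\eta > 0$.
The first bound in \eqref{eq:arc} shows that $f(ir)$ converges as $r \to \infty$, and the second then gives (a).

{\it Case 2: $\nu$ is a unit mass at a point $t$.}
By \eqref{eq:SC}, $(z-t)f'(z)$ has constant modulus, so $f(z) = c_1 \log(z-t) + c_2$ with $c_1 \ne 0$.
Thus (b) holds with $\Phi(w) := |t| + \exp(\operatorname{Re}((w-c_2)/c_1))$.

{\it Case 3: $\nu(\mathbb R) \le 1$, and every atom of $\nu$ has mass less than $1$.}
By \eqref{eq:index}, $\rho(r)$ is non-increasing and $r\rho(r)$ is non-decreasing.
Hence $\psi(r) := \int_1^r \rho(s)\,ds$ is concave, and
\begin{equation}\label{eq:psi}
\psi(\lambda r) \ge \psi(r) + r\rho(r) \log \lambda, \quad \lambda, r \ge 1.
\end{equation}
In particular, $\psi$ is an increasing bijection from $[1,\infty)$ onto $[0,\infty)$, and
\[ \Phi(w) := \psi^{-1}(|w - f(i)|) \]
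is a convex function on $\mathbb C$ with $\Phi \ge 1$.

For the lower bound in (b), we may assume that $r = |z| \ge 1$.
The preimage $\Gamma$ of the segment from $f(i)$ to $f(z)$ is a curve in $\mathbb H$ from $i$ to $z$.
By \eqref{eq:ratio},
\[ |f(z) - f(i)| = \int_\Gamma |f'(u)| \, |du| \ge \int_1^r \rho(s)\,ds = \psi(r), \]
that is, $\Phi(f(z)) \ge |z|$.

For the upper bound, note that $(s+|t|)/|is - t| \le 1 + s|t|/(s^2+t^2)$.
Since $\nu(\mathbb R) \le 1$, Jensen's inequality applied to \eqref{eq:ratio} gives, for $1 \le s \le r$,
\[ |f'(is)| \le \rho(s) \left( 1 + \int \frac{s|t|}{s^2+t^2} \, \nu(dt) \right) \le \rho(s) + r\rho(r) \int \frac{|t|}{s^2+t^2} \, \nu(dt). \]
We integrate over $s \in [1,r]$ and use \eqref{eq:arc} and \eqref{eq:psi}.
With $\lambda := \exp(C_1 + \pi/2)$, this yields
\[ |f(z) - f(i)| \le \psi(r) + \left( \frac{\pi}{2} + C_1 \right) r\rho(r) \le \psi(\lambda r), \quad r = |z| \ge r_0. \]
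Thus $\Phi(f(z)) \le \lambda |z|$ for $|z| \ge r_0$.

It remains to check that $f$ is bounded on $\mathbb H \cap \{|z| \le r_0\}$.
Every $x_0 \in \mathbb R$ lies in a bounded open interval of $\nu$-mass $\kappa < 1$.
By \eqref{eq:SC}, $|f'(x+iy)| = O(y^{-\kappa})$ near $x_0$, so vertical integration shows that $f$ is bounded near $x_0$.
Compactness now completes the proof of (b).
\end{proof}

\end{document}
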